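# A Complete Criterion for Tractable Counterfactual Image Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

An image edit is counterfactually consistent, in the sense of Pan and Bareinboim, if the features of interest change with probabilities inside the optimal bounds given by the data and a causal diagram. Such edits always exist, but it was not known when they can be produced efficiently, even from a perfect generative model. We give a graphical criterion, checkable in polynomial time, on the diagram, the edited feature and the care set. First, when the criterion fails, editing is either impossible from observational information, or is NP-hard and needs exponentially many generator calls. Second, when it holds, at most one call per feature gives an exactly consistent edit, with no training. The criterion is complete for every semi-Markovian diagram when the bounds use all single-world experiments. For the original observational bounds, it is complete on every diagram whose causal effects are all identifiable. Finally, for observational bounds, we characterize the quasi-Markovian diagrams in which every edit is tractable.

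## 1. Introduction

Editing an image asks a counterfactual question: what would this picture show if one of its features had been different? Pan and Bareinboim (2024) proved that labeled images and a causal diagram do not determine the answer. They proposed to accept any edit that is *counterfactually (Ctf-) consistent*, meaning that a chosen set of features behaves within the optimal bounds. They showed that any causal model that respects the diagram and fits the data gives such edits, and they left efficiency and scalability as a challenge.

Consistency asks for only one point inside the bounds. One may therefore hope that a good generative model is all that is needed. The next example shows the difficulty.

**Example 1.1.** In a collection of portraits, age $X$ affects hair $B$, and the occasion $Z$ affects the outfit $A$. An unobserved personal style affects both hair and outfit:
$$X\to B\leftrightarrow A\leftarrow Z.$$
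Every causal effect here is identifiable and easy to sample. A natural way to make a person older is to keep $A$ and $Z$ and draw new hair from $P(B\mid x',a,z)$.

This edit can lie outside the bounds. The dependence between hair and outfits, taken over all occasions, may determine the style. A consistent edit must then show the hair that the *same* style produces at the new age. A prompt, however, can mention only one occasion. ■

Earlier work does not say when this obstacle can be overcome. First, fitting a diagram-constrained neural model (Xia et al., 2021; Pan and Bareinboim, 2024) has no efficiency guarantee. Second, editing with pretrained models has been justified under a sufficient backdoor condition (Pan and Bareinboim, 2025). Third, conditional generative models can sample identifiable *interventional* distributions (Rahman et al., 2024), but an edit must also couple the new image to the original one. Appendix B gives further comparisons.

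The contributions are as follows.

1. We isolate a graphical obstruction, the *locked edge*, which makes even approximately consistent editing NP-hard. The reason is that a generator can be the simulator of a zero-knowledge proof, while any consistent editor extracts the witness (Sec. 3).
2. We give a one-pass editor for a frozen generator and prove that it is complete. At each level of guarantee covered by our lower bound, it succeeds whenever any efficient editor does, unless NP = RP (Sec. 4).

### 1.1 Preliminary

Let $\mathcal G$ be an acyclic directed mixed graph on labeled features $\mathbf V$ with finite domains. We write $Pa(B)$ for the parents of $B$, and $An(\mathbf W)$ for the ancestors of $\mathbf W$, including $\mathbf W$. The set $N(B)$ consists of $B$ and its bidirected neighbors. The words *adjacent*, *clique* and *c-component* refer to bidirected edges. A *bow* is a pair joined by both a directed and a bidirected edge.

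A structural causal model in $\Omega(\mathcal G)$ has mutually independent exogenous variables, each with a *scope* that is a clique. The mechanism $f_B$ may read $Pa(B)$ and the exogenous variables whose scope contains $B$. This is the convention of neural causal models. An augmented model (ASCM) also generates an image $\mathbf I$ from which $\mathbf V$ can be read. We assume throughout that $P(\mathbf V)$ is strictly positive.

A *row* $t$ is an assignment to $\mathbf V$. Put $B[t]=f_B(t_{Pa(B)},\mathbf U)$, and similarly for sets of features. The family $(B[t])_t$ is the *table* of $B$. The law $Q_t$ of $\mathbf V[t]$ is a *single-world distribution*. It describes the experiment that records each feature's natural value and then overwrites it according to $t$ (Richardson and Robins, 2013). These laws determine all interventional distributions, and $P(v)=Q_v(v)$.

**Fact 1** (Tian and Pearl, 2002). A positive $P(\mathbf V)$ and $\mathcal G$ determine $P(S\mid do(\mathbf V\setminus S))$ for each c-component $S$. They determine $P(\mathbf V_x)$ if $X$ has no child in its own c-component. ■

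## 2. Editors and the Editing Criterion

We give the editor a perfect pretrained model, so that any remaining difficulty is causal.

**Definition 2.1 (Editor).** A *generator* takes a partial assignment $z$ of the features and returns an independent sample from $P(\mathbf V,\mathbf I\mid z)$. An *editor* is a randomized algorithm that can call the generator. It receives a labeled image drawn from $P$ and a request $do(\mathbf x')$, and returns an image. For a care set $\mathbf W\subseteq\mathbf V$, let $\widehat P(\mathbf w,\mathbf w')$ be the joint law of $\mathbf W$ in the input and the output. ■

**Definition 2.2 (Levels of consistency).** A model in $\Omega(\mathcal G)$ is *compatible* with the true model

- at level **obs** if it has the same $P(\mathbf V)$;
- at level **int** if it also has the same interventional distributions;
- at level **sw** if it has the same single-world distributions.

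For each cell $(\mathbf w,\mathbf w')$, let $l$ and $r$ be the infimum and supremum of $P^{\mathcal M}(\mathbf w,\mathbf w'_{\mathbf x'})$ over compatible $\mathcal M$. The editor's *violation* is the sum, over cells, of the distance from $\widehat P(\mathbf w,\mathbf w')$ to $[l,r]$. The editor is *Ctf-consistent* if its violation is zero. ■

Level obs is the notion of Pan and Bareinboim. The higher levels also exclude edits that an experiment could refute. By Fact 1, the three levels coincide when no c-component contains a directed edge. These are the diagrams in which every causal effect is identifiable, and they include all feature-level diagrams used in that paper.

**Definition 2.3.**

1. $C$ *covers* $A$, written $A\preceq C$, if $Pa(A)\subseteq Pa(C)$ and $N(A)\subseteq N(C)$.
2. The *relevant set* is $R=\{A: A\preceq B\text{ for some }B\in An(\mathbf W)\}$.
3. $M\to B$ is an *entry edge* for $X$ if some directed path from $X$ to $M$, possibly of length zero, contains no other parent of $B$.
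4. $M\to B$ is *locked* if there is a clique $\{A,B,C\}$, with $C=B$ allowed, such that $C$ is a child of $M$, $A$ is not, and $C$ does not cover $A$. ■

If $C$ covers $A$, it can be given all the inputs of $A$ and so can recompute it. Covering is reflexive and transitive. The set $R$ is closed under taking parents and covered features.

**Definition 2.4 (Editing criterion).** The triple $(\mathcal G,X,\mathbf W)$ satisfies the *editing criterion* if

- **(C1)** no entry edge for $X$ with its head in $R$ is locked, and
- **(C2)** no $B\in An(\mathbf W)$ has both $X\to B$ and $X\leftrightarrow B$. ■

The criterion can be checked by one reachability test per edge and a search over triples. In Example 1.1 it fails whenever $B\in\mathbf W$, because $X\to B$ is locked.

## 3. Intractability of Editing When the Criterion Fails

Call a level *admissible* for $(\mathcal G,X)$ in the following cases.

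| Level | Admissible when |
|---|---|
| sw | always |
| int | $\mathcal G$ has no bow |
| obs | no c-component containing a proper descendant of $X$ contains a directed edge |

**Theorem 3.1 (Hardness).** Fix $(\mathcal G,X,\mathbf W)$ and an admissible level. Call an editor *valid* if its violation is at most $1/3$ for every ASCM with diagram $\mathcal G$ and the given domains.

**(a)** Suppose (C1) fails. For all large $k$, there are feature domains of size $4(k+1)2^k$ and a request $do(x')$ with the following properties.

1. Every valid editor makes at least $(2^{k-4}-1)/(|\mathbf V|+2)$ calls in the worst case. This holds even if the generator also accepts interventions in its prompts.
2. Unless NP = RP, no valid editor runs in polynomial time. This holds even if it is given the code of an exact generator whose size and expected running time are polynomial in $k$.

**(b)** Suppose (C2) fails. Then no valid editor exists, even for binary features and unlimited calls. ■

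Part (b) is the familiar failure of identification at a bow. Part (a) has a different cause. The editor has all the information it needs, and in the instances for (a1) the bounds even single out one correct edit, up to negligible error. The editor cannot *find* that edit.

**Example 3.2** (Example 1.1 continued). Let the style be a uniform string $s\in\{0,1\}^k$, and let the outfit on occasion $j$ be the bit $s_j$. Young hair is $s$, and old hair is $g^{-1}(s)$ for an unknown permutation $g$. Age does not affect outfits, so every compatible model pairs $s$ with $g^{-1}(s)$. Each prompt for old hair can fix only one of the $k$ bits of the style. ■

The proof also limits methods that fit a model first and edit afterwards. On this four-node diagram, no polynomial-time procedure turns every efficient generator into an efficiently samplable model in $\Omega(\mathcal G)$ with the same $P(\mathbf V)$, unless NP = RP.

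## 4. Counterfactually Consistent Editing in One Pass

Order $R$ lexicographically by increasing $(|An(B)|,|Pa(B)|)$, breaking ties arbitrarily. This is a topological order. The algorithm tracks the natural value $y_B$ of each feature and its value $t_B$ after the requested overwriting.

**Algorithm 1.** *Input:* factual labels $v$, a request $do(\mathbf x')$, and a care set $\mathbf W$.

1. For each $B\in R$, in order:
   - If $t_{Pa(B)}=v_{Pa(B)}$, set $y_B=v_B$.
   - Otherwise draw $y_B\sim P(B\mid z_{<B})$. For each earlier $A\in R$, the prompt uses $z_A=y_A$ if $A$ is in the c-component of $B$ in $\mathcal G[R]$, and $z_A=t_A$ otherwise.
   - Set $t_B=x'_B$ if $B\in\mathbf X$, and $t_B=y_B$ otherwise.
2. Return an image drawn from $P(\mathbf I\mid R=t,\ \mathbf X=\mathbf x')$.

**Theorem 4.1 (Soundness).** Let $\mathcal G$ be any diagram, and suppose that $(\mathcal G,X,\mathbf W)$ satisfies the criterion for every $X\in\mathbf X$. Then there is a model $\widehat{\mathcal M}$, compatible at level sw, such that for every $\mathbf x'$ Algorithm 1 satisfies
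$$\widehat P(\mathbf w,\mathbf w')=P^{\widehat{\mathcal M}}(\mathbf w,\mathbf w'_{\mathbf x'}).$$
The algorithm is therefore Ctf-consistent at all three levels, and it makes at most $|\mathbf V|$ calls. If each call has total variation error at most $\epsilon$, its violation is at most $2|\mathbf V|\epsilon$. ■

The model $\widehat{\mathcal M}$ appears only in the proof and is never constructed by the algorithm. The two theorems give the main result.

**Corollary 4.2 (Completeness).** For any $(\mathcal G,X,\mathbf W)$ and any admissible level, the following are equivalent.

1. The editing criterion holds.
2. Algorithm 1 is Ctf-consistent for every ASCM with diagram $\mathcal G$ and every $x'$.
3. Some editor always has violation at most $1/3$ and makes $d^{o(1)}$ calls, where $d$ is the largest domain size.

If NP ≠ RP, they are also equivalent to the existence of a polynomial-time editor with violation at most $1/3$ that may both call and inspect the generator. ■

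### 4.1 Observational Bounds with Non-identifiable Effects

Outside the admissible cases, level obs can be more permissive. For a single bow, an editor may attribute all dependence to confounding and leave the child unchanged.

We classify this phenomenon for *quasi-Markovian* diagrams, whose c-components are cliques. Let $Ex(B)$ be the set of parents of $B$ outside its c-component. Let $\mathcal G^\circ$ be $\mathcal G$ with the directed edges inside c-components deleted.

**Theorem 4.3.** Let $\mathcal G$ be quasi-Markovian and $\mathbf W=\mathbf V$. Suppose that, within each c-component,

1. $Ex(A)\subseteq Ex(B)$ whenever $A\to B$, and
2. the sets $Ex(B)$ are totally ordered by inclusion.

Then Algorithm 1, run on $\mathcal G^\circ$, is Ctf-consistent for $\mathcal G$ at level obs for every request. If either condition fails, both lower bounds of Theorem 3.1(a) hold at level obs for some single-feature request, with domains of at most the stated size. ■

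## 5. Case Studies

The table applies the results with $\mathbf W=\mathbf V$. Its first three diagrams come from the experiments of Pan and Bareinboim (2024).

| Diagram | Edit | Result |
|---|---|---|
| Faces: $F\leftrightarrow Y\to H$ | any | one pass |
| Backdoor: $D\leftrightarrow C$, $D\to B\leftarrow C$ | any | one pass |
| Frontdoor: $D\to C\to B$, $D\leftrightarrow B$ | any | one pass |
| Example 1.1 | $X$ | hard at obs |
| Example 1.1 with $X\to A$ or $Z\to B$ added | $X$ | one pass |
| Verma: $X\to B\to C\to D$, $B\leftrightarrow D$ | $X$ | hard at obs |
| Napkin: $S\to Z\to X\to Y$, $X\leftrightarrow S\leftrightarrow Y$ | $X$ | hard at int |
| Instrument: $Z\to X\to Y$, $X\leftrightarrow Y$ | $X$ | hard at obs (App. A.3) |

In the frontdoor diagram, an edit of the digit draws a color $c'$ given the new digit. If the color changes, the bar is drawn given $c'$ and the *original* digit. Otherwise the bar is kept.

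## 6. Conclusions

At every admissible level, one graphical criterion separates edits that need only a conditional generator from edits that no efficient method can guarantee. Two limits remain. First, level obs is not classified for arbitrary diagrams. Second, the guarantee concerns the labeled care set and does not constrain other image content.

## A. Proofs

### A.1 Proof of Theorem 3.1

In all hard instances, the image is the label vector itself. We begin with part (a).

**Opening schemes.** An *opening scheme* is a random pair $(O_0,O_1)$ of $k$-bit strings such that each bit of $s:=O_0$ is fair. A string $o$ *accepts* $(j,c)$ as type $b$ if $\Pr(O_b=o,\ s_j=c)>0$. A pair $(o_0,o_1)$ *matches* if, for every $j\in[k]$, there is a bit $c$ such that $o_0$ accepts $(j,c)$ as type 0 and $o_1$ accepts it as type 1. We use two schemes.

*The permutation scheme.* Here $s$ is uniform and $O_1=g^{-1}(s)$, for a permutation $g$ of $\{0,1\}^k$. A pair matches exactly when $g(o_1)=o_0$. Computing $\Pr(O_1=o\mid s_j=c)$ for all $j,c$ takes one evaluation of $g$. Sampling $O_1$ given $s_j=c$ takes two evaluations in expectation, by rejection.

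*The Hamiltonian scheme* (after Lapidot and Shamir, 1995). Let $\Gamma$ be a graph on $[n]$ with a Hamiltonian cycle $H$, and put $k=n(n-1)$. Draw a uniform permutation $\sigma$ of $[n]$ and an independent uniform $\alpha\in\{0,1\}^{\binom n2}$. Set
$$\beta=\alpha\oplus\mathbf 1_{\sigma H},\qquad O_0=(\alpha,\beta),\qquad O_1=(\sigma,\ \alpha\text{ restricted to the non-edges of }\sigma\Gamma).$$
For large $n$, the string $O_1$ can be padded to $k$ bits. This scheme has two properties.

- *A matching pair reveals a Hamiltonian cycle.* In its first string, $\alpha\oplus\beta$ is an $n$-cycle. Matching forces $\alpha=\beta$ on the non-edges of $\sigma\Gamma$, where $\sigma$ comes from the second string. Hence $\sigma^{-1}(\alpha\oplus\beta)$ lies in $\Gamma$.
- *Given $\Gamma$ alone, the law of $O_b$ given $s_j$ can be evaluated and sampled in expected polynomial time.* For $b=0$, the cycle $\alpha\oplus\beta$ is uniform and independent of whichever half contains position $j$. For $b=1$, both $(\sigma,\alpha)$ and $(\sigma,\beta)$ are uniform, and $O_1$ is the same function of either pair.

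**The model.** Let $M\to B$ be a locked entry edge with $B\in R$. Let $\pi$ be a directed path from $X$ to $M$ containing no other parent of $B$, and take $A,C$ from Definition 2.3(4). Since $C$ does not cover $A$, we can fix $Z\ne A$ satisfying one of
$$Z\in Pa(A)\setminus Pa(C)\quad\text{(parent case)},\qquad Z\in N(A)\setminus N(C)\quad\text{(sibling case)}.$$

Choose $B^*\in An(\mathbf W)$ covering $B$. Then $\{A,B,C,B^*\}$ is a clique. The features $B,C,B^*$, which need not be distinct, are children of $M$. Call them *holders*. Take a directed path from $B^*$ to some $Y\in\mathbf W$, and call the vertices after its last holder *relays*. Holders and relays are *carriers*. The feature $Y$ is a carrier, and no carrier lies on $\pi$.

Each feature has four slots: a *bit*, an *opening* in $\{0,1\}^k$, a *challenge* in $\{0,\dots,k\}$, and a binary *response*. Fix $0<\eta,\delta\le1/2$. The pair $(O_0,O_1)$ is exogenous with scope $\{A,B,C,B^*\}$. Another exogenous variable $J$ is $0$ with probability $1-\eta$ and is otherwise uniform on $[k]$. Its scope is $\{Z\}$ in the parent case and $\{Z,A\}$ in the sibling case.

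The mechanisms are as follows, and all slots not mentioned are zero.

- The bit of $X$ is a fair coin. Each later vertex of $\pi$ copies its predecessor's bit.
- Each holder reads the bit $b$ of $M$, and outputs bit $b$ and opening $O_b$. Each relay copies its predecessor's bit and opening.
- $Z$ outputs challenge $J$.
- $A$ outputs challenge $j$ and response $s_j$, where $s_0:=0$. In the parent case, $j$ is read from the challenge slot of $Z$. In the sibling case, $j=J$.

A feature may play several roles, but no slot is assigned twice. Finally, each feature's output is independently replaced by a uniform value with probability $\delta$. This defines $\mathcal M^*\in\Omega(\mathcal G)$ with positive $P(\mathbf V)$. The request is $x'=(1,0,0,0)$.

Call a cell $(\mathbf w,\mathbf w')$ *bad* if $Y$ has bit 0 in $\mathbf w$ and the openings of $Y$ in $\mathbf w$ and $\mathbf w'$ do not match.

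**Lemma A.1 (Rigidity).** In every model compatible with $\mathcal M^*$ at an admissible level, the bad cells have total probability at most
$$\varepsilon:=2\eta+(2|\mathbf V|+6)\delta+12k\delta/\eta .$$

*Proof.* A compatible model shares the following with $\mathcal M^*$:

- $P(\mathbf V)$ and $P(\mathbf V_{x'})$;
- the law of $K[t]$, for every row $t$ and every adjacent pair $K$ in the c-component $S$ of $C$.

At level sw this is immediate. At level int, $K$ contains no directed edge, so $K[t]$ has the law of $K$ under intervention on all other features. At level obs, $S$ contains no directed edge and $X$ has no child in its own c-component, so Fact 1 applies. We now work in the compatible model and use only these shared laws.

*Step 1: reduction to two fixed rows.* Let $t^b$ have bit $b$ on all of $\pi$ and zeros everywhere else. Let $t'$ be zero except that $M$ has bit 1. Let $E$ be the first holder in a topological order. It has no carrier as a parent.

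In $\mathcal M^*$, the event that $J=0$ and no replacement occurs has probability at least $1-\eta-|\mathbf V|\delta$. Hence, with at least that probability under $P(\mathbf V)$, the non-carriers agree with $t^b$, where $b$ is the bit of $Y$, and $Y$ has the same opening as $E$. The same holds under $P(\mathbf V_{x'})$ with $b=1$. Outside these two exceptions, if the factual bit of $Y$ is 0, its factual and counterfactual openings are those of $E[t^0]$ and $E[t^1]$.

At a fixed row, two holders have the same opening except with probability $2\delta$. Apply this to $E,C$ at $t^0$, to $E,B$ at $t^1$, and to $B,C$ at $t'$. Also $B[t^1]=B[t']$, because $M$ is the only parent of $B$ on $\pi$. At a further cost of $6\delta$, the two openings are therefore the opening $o_0$ of $C[t^0]$ and the opening $o_1$ of $C[t']$.

It remains to bound the probability $p$ that $(o_0,o_1)$ does not match. Note that $t^0$ and $t'$ differ only at $M$, and $M\notin Pa(A)$.

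*Step 2: the parent case.* Fix $j\in[k]$, and set the challenge of $Z$ to $j$ in both rows. This does not change $o_0$ or $o_1$, since $Z\notin Pa(C)$. The feature $A$ gives the same response $c$ at the two modified rows. Except with probability $4\delta$, both $o_0$ and $o_1$ accept $(j,c)$ as their respective types. A union bound gives $p\le4k\delta$.

*Step 3: the sibling case.* Write $(j,c)$ for the challenge and response of $A[t^0]=A[t']$. Consider three statements:

- the challenge of $Z[t^0]$ is $j$;
- if $j\ne0$, then $o_0$ accepts $(j,c)$ as type 0;
- if $j\ne0$, then $o_1$ accepts $(j,c)$ as type 1.

Each concerns one adjacent pair at one row, and fails with probability at most $2\delta$.

If $(o_0,o_1)$ does not match, let $j^*$ be the first position at which matching fails. The features $Z$ and $C$ share no exogenous variable, so $Z[t^0]$ is independent of $(o_0,o_1)$. Its challenge therefore equals $j^*$ with conditional probability at least $\eta/(2k)$, and in that event one of the three statements fails. Thus $p\,\eta/(2k)\le6\delta$.

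In both cases $p\le12k\delta/\eta$. ∎

**Lemma A.2 (Simulation).** A generator call for $\mathcal M^*$, with or without an intervention, can be answered exactly using polynomial expected work and the following operations: evaluating $\Pr(O_b=o\mid s_j=c)$ for at most $|\mathbf V|$ strings $o$, and drawing at most one sample of $O_b$ given one $s_j$.

*Proof.* Fix the intervention. Define the *skeleton* to consist of the coin of $X$, the variable $J$, the set of replaced features, the non-opening slots of the replacements, and the bit $s_j$ for the challenge $j$ used by $A$. For fixed $\mathcal G$ there are polynomially many skeletons.

Bits and challenges never depend on openings or responses. So $j$ and the bit $b$ of $M$ are determined by the skeleton entries other than $s_j$, and those entries are independent of $(O_0,O_1)$. The probability of each skeleton is therefore known.

Given the skeleton, every non-opening slot is fixed. Every opening slot is a constant, a copy of $O_b$, or a copy of one of several independent uniform strings. The string $O_b$ has its law given $s_j$. Thus the probability of the prompt given each skeleton can be computed from the likelihoods of the openings in the prompt. Draw a skeleton by Bayes' rule, and then draw the strings that the prompt leaves undetermined. ∎

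**Proof of (a).** Take $\eta=2^{-ck}$ and $\delta=\eta^2$, for a large constant $c$ depending on $|\mathbf V|$. There are $2^{O(k)}$ cells, so by Lemma A.1 the upper bounds of the bad cells sum to at most $0.01$.

Let $\mathcal E$ be the event that the coin is 0, $J=0$, and no replacement occurs. Then $\Pr(\mathcal E)\ge0.49$. On $\mathcal E$, the factual image is a fixed function of $O_0$, and $Y$ has bit 0 and opening $O_0$. Let $\rho$ be the probability, given $\mathcal E$, that the editor returns a matching opening at $Y$. Validity gives
$$0.49(1-\rho)-0.01\le 1/3,\qquad\text{so}\qquad\rho\ge1/4 .$$

For (a1), use the permutation scheme with a uniformly random $g$, and suppose that the editor makes at most $q$ calls. By Lemma A.2, we obtain an algorithm that finds $g^{-1}(s)$, for uniform $s$, with probability at least $1/4$. Counting one evaluation to check its answer, it evaluates $g$ a number of times $\tau$ with $\mathbb E\tau\le q(|\mathbf V|+2)+1$.

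Put $D=2^k$. Until the preimage is found, it is uniform among the unevaluated points. Each of the first $D/2$ evaluations therefore finds it with conditional probability at most $2/D$. Hence
$$\tfrac14\le\Pr(\tau>D/2)+\frac{2\,\mathbb E\tau}{D}\le\frac{4\,\mathbb E\tau}{D},$$
which gives the claimed bound on $q$.

For (a2), take any graph $\Gamma$ and write the program of Lemma A.2 for the Hamiltonian scheme. It depends only on $\Gamma$. Sample the factual image given $\mathcal E$, run the editor with a polynomial cutoff, and check whether the two openings yield a Hamiltonian cycle of $\Gamma$. This succeeds with constant probability if $\Gamma$ is Hamiltonian, and never succeeds otherwise. Hence NP = RP.

The remark after Example 3.2 follows in the same way. By Lemma A.1, a factual and counterfactual pair sampled from any compatible model matches with constant probability.

**Proof of (b).** Here the only admissible level is sw. Let $X\to B$ and $X\leftrightarrow B$, and fix a directed path from $B$ to $Y\in\mathbf W$. Let $U\sim\mathrm{Bernoulli}(\delta)$ have scope $\{X,B\}$. For $\theta\in\{0,1\}$, set $X\leftarrow U$ and $B\leftarrow\theta\,(X\oplus U)$. Later features on the path copy their predecessors, and all other features are 0. Flip each feature other than $X$ independently with probability $\delta$.

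The two models have the same positive $P(\mathbf V)$, so the editor has the same law in both. Under $do(X=1)$, we have $Y=\theta$ except with probability $|\mathbf V|\delta$. For one value of $\theta$, the editor puts mass at least $1/2$ on cells with $y'\ne\theta$. Its violation is then at least $1/2-4^{|\mathbf V|}|\mathbf V|\delta$, which exceeds $1/3$ for small $\delta$. ∎

### A.2 Proof of Theorem 4.1

We group $R$ into blocks whose members are regenerated together. We then modify the true model one block at a time, preserving its single-world distributions.

For $B\in R$, let $F(B)$ be the set of $M$ such that $M\to B$ is an entry edge for some $X\in\mathbf X$. All these edges are unlocked. We repeatedly use the following observation.

> $(*)$ If a directed path starting in $\mathbf X$ meets $Pa(B)$, its first vertex in $Pa(B)$ belongs to $F(B)$.

Say that $A$ is *below* $B\in R$ if $A\in N(B)$ and $F(B)\not\subseteq Pa(A)$. Taking $C=B$ in the definition of a locked edge shows that then $A\preceq B$. Thus $A\in R$ and $Pa(A)\subsetneq Pa(B)$, so $A$ precedes $B$ in the algorithm's order.

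A *block* is a connected component of $R$ under those bidirected edges whose ends have the same set $F$. For a block $T$, write $F_T$ for this set. Consider the bidirected graph induced on $\{A\in\mathbf V:F_T\not\subseteq Pa(A)\}$. Let $\mathcal L_T$ be the family of its components that are adjacent to $T$, and let $L_T$ be their union.

For $L\in\mathcal L_T$, let $\partial L$ be the set of features outside $L$ that are adjacent to it. Each of them has all of $F_T$ as parents.

**Lemma A.3 (Blocks).**

1. If adjacent features of $R$ lie in different blocks, one is below the other.
2. The blocks can be ordered so that, whenever $A$ is below $B$, the block of $A$ comes strictly earlier.
3. For $L\in\mathcal L_T$, every member of $\partial L$ covers every member of $L$. In particular, $\partial L$ is a clique, and all of $L$ is below every member of $T\cap\partial L$.
4. No $X\in\mathbf X\cap R$ has a child in its c-component of $\mathcal G[R]$.

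*Proof.* (1) Suppose neither of $A,B$ is below the other, so $F(B)\subseteq Pa(A)$ and $F(A)\subseteq Pa(B)$. Take $M\in F(B)$ and a path from $\mathbf X$ to $M$ with no other parent of $B$. The path meets $Pa(A)$, so by $(*)$ it contains a member of $F(A)$. That member is a parent of $B$, and hence is $M$. Thus $F(B)\subseteq F(A)$, and equality follows by symmetry.

(2) Let $\mathrm{Reach}(B)$ be the set of vertices reachable from $\mathbf X$ by directed paths that avoid $Pa(B)$ entirely. By $(*)$, it depends only on $F(B)$. If $A$ is below $B$, then $\mathrm{Reach}(B)\subseteq\mathrm{Reach}(A)$, and any $M\in F(B)\setminus Pa(A)$ belongs only to the latter set. Order the blocks by decreasing $|\mathrm{Reach}|$.

(3) Take $B\in T\cap\partial L$. Any $A\in L\cap N(B)$ is below $B$, so $N(A)\subseteq N(B)$. Since $L$ is connected, $B$ covers all of $L$.

Now take any $C\in\partial L$ and $A\in L\cap N(C)$. Then $C\in N(A)\subseteq N(B)$, so $\{A,B,C\}$ is a clique. Choose $M\in F_T\setminus Pa(A)$. Since $M\to C$ and the edge $M\to B$ is unlocked, $A\preceq C$. Connectivity again shows that $C$ covers all of $L$. Consequently $\partial L\subseteq N(C)$.

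(4) Otherwise there is a bidirected path $X=A_0,\dots,A_m=B$ in $R$ on which $B$ is the only child of $X$. The edge $X\to B$ is an unlocked entry edge, so $A_{m-1}\preceq B$. Then $A_{m-2}\in N(B)$, so $A_{m-2}\preceq B$, and so on. Hence $X\leftrightarrow B$. Any $B^*\in An(\mathbf W)$ covering $B$ now violates (C2). ∎

**Lemma A.4 (Witness model).** There is $\widehat{\mathcal M}\in\Omega(\mathcal G)$ with the true single-world distributions and the following property. For each block $T$, conditionally on the tables of all earlier blocks:

1. $T[t]$ has the law of $T$ under $Q_t$ given that $L_T$ takes the value $L_T[t]$;
2. $T[t]$ and $T[t']$ are independent whenever $t$ and $t'$ differ on $F_T$.

*Proof.* Start from the true model and process the blocks in order. Consider the step for $T$.

For $L\in\mathcal L_T$, let $U_L$ be the tuple of current exogenous variables whose scope meets $L$. These scopes lie in $L\cup\partial L$, and the tuples for different $L$ are disjoint. Let $U_0$ consist of the other exogenous variables whose scope meets $T$. Every feature in their scopes has all of $F_T$ as parents, since otherwise it would lie in $L_T$.

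Make two changes, using fresh independent variables.

- For each value $\phi$ of $F_T$, create a copy $U_0^\phi$ of $U_0$ with the same scopes. At row $t$, every reader of $U_0$ uses the copy with $\phi=t_{F_T}$ instead.
- For each $L$ and all values $\phi,p,\ell$ of $F_T$, $Pa(L):=\bigcup_{A\in L}Pa(A)$ and $L$, create $U_L^{\phi,p,\ell}$ with scope $\partial L$. Its law is that of $U_L$ given $L[p]=\ell$, and is arbitrary if this event is null. Add $\partial L$ to the scope of each member of $U_L$. At row $t$, each $C\in\partial L$ first computes $\ell=L[t]$. It then evaluates its mechanism with $U_L^{\phi,p,\ell}$ in place of $U_L$, where $\phi=t_{F_T}$ and $p=t_{Pa(L)}$.

By Lemma A.3(3), all scopes remain cliques and $Pa(L)\subseteq Pa(C)$. The new model is therefore in $\Omega(\mathcal G)$.

Fix a row $t$. The pair consisting of $L[t]$ and the selected copy of $U_L$ has the same law as $(L[t],U_L)$. These pairs are independent of each other, of the selected copy of $U_0$, and of the remaining old variables. Hence $Q_t$ is unchanged.

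Condition on all the old exogenous variables. The block $T$ is evaluated using only the selected copies, whose joint law is that of $(U_0,(U_L)_L)$ given the value of $L_T[t]$. Rows with different $\phi$ select disjoint copies. This gives (1) and (2) conditionally on the old variables.

Finally, every changed mechanism belongs to $T$, or to a neighbor of $T$ that has all of $F_T$ as parents. Such a neighbor is not below any member of $T$. If it lies in $R$, it is in a later block, by Lemma A.3(1) and (2). So the tables of the earlier blocks, which include $L_T$, are unchanged functions of the old variables. This proves (1) and (2) for $T$ and preserves them for the earlier blocks. ∎

Since $R$ is closed under parents, we may restrict rows to $R$.

**Lemma A.5 (Factorization).** For every assignment $z$ to $R$,
$$P(z)=\prod_TQ_z(z_T\mid z_{L_T}),\qquad Q_z(z_T\mid z_{L_T})=\prod_{B\in T}P(z_B\mid z_{<B}).$$

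*Proof.* All conditioning events have positive probability, since $Q_z(z)=P(z)>0$. The first identity follows from Lemma A.4(1).

By the chain rule, the factor of $T$ is $\prod_{B\in T}q_B(z)$, where
$$q_B(z)=Q_z(z_B\mid z_{T_{<B}},z_{L_T}).$$
A component $L\in\mathcal L_T$ that is not adjacent to $T_{\le B}$ shares no exogenous variable with $T_{\le B}$ or with the other components. It can therefore be dropped from the conditioning. The remaining components precede $B$, by Lemma A.3(3), and so do the parents of all features involved.

Thus $q_B$ depends only on $z_{\le B}$ and sums to one over $z_B$. Summing $P(z)=\prod_{B\in R}q_B(z)$ in reverse order gives $q_B(z)=P(z_B\mid z_{<B})$. ∎

**Proof of the theorem.** Let $v,y$ be assignments to $R$, and let $t$ be $y$ overwritten by $\mathbf x'$. In $\widehat{\mathcal M}$, the factual values are $v$ and the natural values under $do(\mathbf x')$ are $y$ exactly when $R[v]=v$ and $R[t]=y$.

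Let $\Delta=\{B\in R:t_{Pa(B)}\ne v_{Pa(B)}\}$. Both the model and the algorithm give $(v,y)$ probability zero unless $y_B=v_B$ for all $B\notin\Delta$, so assume this. Every feature on which $t$ and $v$ differ is then reached from $\mathbf X$ by a directed path of such features. By $(*)$, we have $B\in\Delta$ exactly when $t$ and $v$ differ on $F(B)$. In particular, $\Delta$ is a union of blocks.

For blocks outside $\Delta$, we have $T[t]=T[v]$. Lemmas A.4 and A.5 therefore give
$$\Pr{}^{\widehat{\mathcal M}}(v,y)=P(v)\prod_{T\subseteq\Delta}Q_t(y_T\mid y_{L_T}).$$

Fix $T\subseteq\Delta$, and let $S\supseteq T\cup L_T$ be its c-component in $\mathcal G[R]$. Let $z$ equal $y$ on $S$ and $t$ elsewhere. The rows $z$ and $t$ differ only on $\mathbf X\cap S$. By Lemma A.3(4), they agree on all parents of members of $S$. Hence
$$Q_t(y_T\mid y_{L_T})=Q_z(z_T\mid z_{L_T})=\prod_{B\in T}P(y_B\mid z_{<B}).$$
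These are exactly the probabilities used by Algorithm 1, so the two laws agree.

The first feature of $R$ has no parents and is never regenerated. There are thus at most $|\mathbf V|$ calls, including the one for the image. With inexact calls, coupling them one at a time shows that $\widehat P$ moves by at most $|\mathbf V|\epsilon$ in total variation. The violation is then at most $2|\mathbf V|\epsilon$. ∎

### A.3 Proof of Theorem 4.3

**Both conditions hold.** Enlarge each scope to its whole c-component. By condition 1 and induction along a topological order, the factual value of $B$ is a function of $Ex(B)$ and the exogenous variables of its c-component. So $P(\mathbf V)$ is induced by a model in $\Omega(\mathcal G^\circ)$.

The diagram $\mathcal G^\circ$ has no bow. It also has no locked edge: if $A,C$ are adjacent and $M\in Ex(C)\setminus Ex(A)$, condition 2 gives $Ex(A)\subseteq Ex(C)$, so $A\preceq C$. By Theorem 4.1, the editor's law is induced by a model in $\Omega(\mathcal G^\circ)\subseteq\Omega(\mathcal G)$ with the true $P(\mathbf V)$.

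For the converse, giving features one-point domains reduces the problem to an induced subdiagram.

**Condition 1 fails.** There is then an induced instrumental diagram $Z\to A\to B$, $A\leftrightarrow B$. Given an opening scheme, let $Z=(j,e)$ be uniform on $[k]\times\{0,1\}$, and set
$$A\leftarrow s_j\oplus e,\qquad B\leftarrow O_A.$$
Replace each of $A,B$ by a uniform value independently with probability $\delta$. The request is $do(A=1)$.

In a model compatible at level obs, $Z$ is independent of the tables of $A$ and $B$. So $(A[z],B[A[z]])$ has law $P(A,B\mid z)$. Except with probability $4k\delta$, the following holds for all $z=(j,e)$ at once: with $a=A[z]$, the string $B[a]$ accepts $(j,a\oplus e)$ as type $a$.

Suppose this holds and the factual value of $A$ is 0. Then $B[0]$ is a possible value of $s$, so at each position $j$ it accepts exactly one bit $c$. For $e=1-c$, we must have $A[(j,e)]=1$, and so $B[1]$ accepts $(j,c)$. Thus the factual and counterfactual values $(B[0],B[1])$ match.

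Call a cell bad if its factual $A$ is 0 and its two values of $B$ do not match. We have shown that the bad cells have total probability at most $4k\delta$. Lemma A.2 holds with the skeleton consisting of $Z$, the set of replaced features, the replacement for $A$, and $s_j$. Let $\mathcal E$ be the event that $A=0$ and no replacement occurs. Given $\mathcal E$, the factual image is $((j,s_j),0,s)$, where $s$ has its original law and $j$ is independent and uniform. The proof of Theorem 3.1(a) now applies with these choices.

**Condition 1 holds and condition 2 fails.** Take adjacent $A,B$ with incomparable sets $Ex$. By condition 1, no directed edge joins them. Choose $X\in Ex(B)\setminus Ex(A)$ and $Z\in Ex(A)\setminus Ex(B)$. By symmetry, assume that $X$ is not an ancestor of $Z$.

In the diagram induced on $\{X,Z,A,B\}$, all proper descendants of $X$ lie in the c-component $\{A,B\}$, so level obs is admissible. The entry edge $X\to B$ is locked, and Theorem 3.1(a) applies. ∎

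## B. Connection to Related Works

**Causal generation.** The editing task, the care set and consistency with optimal bounds are due to Pan and Bareinboim (2024), building on the bounds of Zhang et al. (2022). The closest positive results known to us are those of Pan and Bareinboim (2025) and Rahman et al. (2024), discussed in Sec. 1. The former also treats unlabeled features, which we do not. Chen et al. (2026) explore several interventional image distributions compatible with confounded data.

**Ideas used here.** Without confounding, Algorithm 1 reduces to the keep-or-resample semantics studied by Galhotra and Halpern (2024) and Beckers (2025). Its choice between natural and assigned values follows the formula of Tian and Pearl (2002). Covering is closely related to the edge rules of Henson et al. (2014) and Evans (2016). Example 1.1 has the causal structure of Bell (1964). The Hamiltonian scheme adapts the protocol of Lapidot and Shamir (1995), in the two-prover model of Ben-Or et al. (1988). The bound for inverting a random permutation is standard.

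**Complexity.** Computing optimal bounds is NP-hard (Zaffalon et al., 2024), but that does not make it hard to find a point inside them. Han et al. (2022) study inference in a fully specified model. Bhattacharyya et al. (2021) use statistical zero knowledge to prove hardness of evaluating identifiable interventional marginals. Theorem 3.1(a) concerns producing *any* consistent counterfactual, on a fixed diagram, when all conditional and interventional sampling is easy.

## C. Frequently Asked Questions

**Q1. Does the hardness apply to a few binary labels?**

No. Theorem 3.1(a) concerns features with many values, such as masks, captions, or groups of binary attributes treated as one node. Theorem 4.1 holds for all finite domains and any number of features.

**Q2. Does it depend on exponentially rare events?**

The exponentially small $\eta$ and $\delta$ are used only to add up the bounds of individual cells. Suppose instead that the editor's whole law must be within total variation $1/3$ of the law of a compatible model. Then $\varepsilon\le0.01$ in Lemma A.1 is enough, so a constant $\eta$ and $\delta=\Theta(1/k)$ suffice.

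**Q3. Why can adding an edge make editing easier?**

A missing edge is an assumption, and assumptions narrow the bounds. In Example 1.1, the absence of $X\to A$ is what forces an edit to preserve the hidden style. Adding that edge weakens the guarantee enough for Algorithm 1 to meet it.
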